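# Robust Assortment Optimization with Product Unavailability against All Preference Lists: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the choice model of Mehrani and Sefair (2020), a customer examines a list of top-priority products and may leave the store each time one is unavailable. Their robust assortment problem guards against the list that makes leaving most likely. In this paper, we study the list that makes *revenue* lowest, which may also contain offered products. Guarding against the first list can lose almost all the revenue that can be guaranteed against the second. We show that the new problem is NP-hard even without constraints on the assortment, and we determine how well it can be approximated. If every leaving probability is at most $q$, a polynomial-time algorithm earns a fraction $\gamma(q)-\varepsilon$ of the optimum for any list length, where $\gamma(q)=\min_{0<t\le1}(1-q+qt)^t\ge e^{-1/e}\approx0.692$. Under the Small Set Expansion Hypothesis, earning $\gamma(q)+\varepsilon$ is NP-hard for every $q\in(0,1]$. Revenue-ordered assortments guarantee exactly $1-q$. For lists of fixed length, the problem can be solved exactly in polynomial time, also under a cardinality constraint.

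## 1. Introduction

Retailers often carry a low-margin product because customers who do not find it may walk out. This decision has a cost, since the customer who came for that product now buys it instead of a more profitable substitute. A retailer who does not know the customers' favorite products faces both risks.

Mehrani and Sefair (2020) address the first risk. In their *sequential ranking-based choice model with product unavailability* (SRMU), a customer tries $\bar u$ top-priority products in order and buys the first available one. Each failed attempt may trigger a departure, with a probability that grows along the list. A customer who survives $\bar u$ failures follows the Multinomial Logit (MNL) model. Their assortment problem, AP-SRMU, evaluates an assortment under the list of *unavailable* products that maximizes the probability of leaving.

We ask how much revenue the retailer can guarantee against *every* top-priority list. The value of AP-SRMU is not such a guarantee. A list may consist of $\bar u-1$ unavailable products followed by the cheapest product on the shelf. Without departures this would be harmless, because an optimal MNL assortment contains no product priced below its expected revenue. The unavailability effect is what brings such products into the assortment.

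The resulting problem has a sharp approximation threshold, which depends only on an upper bound $q$ on the leaving probabilities:

$$\gamma(q)=\min_{0<t\le 1}\,(1-q+qt)^t. \tag{1}$$

Table 1 compares this threshold with the guarantee of revenue-ordered assortments. Since $\gamma(q)=1-q/4+O(q^2)$, our algorithm removes about three quarters of their worst-case loss when $q$ is small.

**Table 1.** Tight approximation guarantees

| Bound $q$ on leaving probabilities | 0.2 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|
| Revenue-ordered assortments, $1-q$ | 0.800 | 0.500 | 0.200 | 0 |
| Algorithm 1, $\gamma(q)$ | 0.949 | 0.865 | 0.770 | 0.692 |

Section 2 discusses earlier work. Sections 3 and 4 present the choice model and the bi-level problem. Section 5 develops our algorithms, Section 6 proves the matching hardness result, and Section 7 concludes.

## 2. Literature review

We first review robust choice models and then the methods on which we build.

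### 2.1. Choice models

Revenue-ordered assortments are optimal under the MNL model (Talluri and van Ryzin 2004), and they remain optimal when its parameters are uncertain (Rusmevichientong and Topaloglu 2012). Farias et al. (2013) evaluate an assortment under the worst ranking-based model consistent with sales data. Sturt (2021) optimizes that criterion. His worst case, like ours, steers customers to the cheapest admissible product, but his uncertainty set comes from past assortments and involves no leaving probabilities.

The closest work is Mehrani and Sefair (2020), from which we take the choice model unchanged. To our knowledge, the journal version (Mehrani and Sefair 2022) also restricts the adversary to unavailable products and adds an NP-hardness result for the constrained problem. Our references to their results follow the 2020 version.

### 2.2. Solution methods

Mehrani and Sefair (2020) observe that their worst-case list solves an assignment problem. They propose a polynomial-time method for the unconstrained case with $\bar u=1$, together with cutting-plane and greedy methods for the general case. Removing vertices to reduce the value of an assignment is a form of matching interdiction (Zenklusen 2010). We use the substitution and complementarity properties of assignments discovered by Shapley (1962). We also use the extension of Lovász (1983), for which rounding to level sets is a standard technique (see, e.g., Chekuri and Ene 2011).

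Our problem resembles the densest at-least-$k$-subgraph problem, which maximizes a ratio over sets that must be large. The threshold for that problem is $1/2$ under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010); see Khuller and Saha (2009) and Manurangsi (2018). Our inapproximability proof starts from a biclique gap in the latter paper.

This paper makes three contributions. First, we characterize the worst-case revenue under the SRMU and show that AP-SRMU can be an arbitrarily poor proxy for it. Second, we give a $(\gamma(q)-\varepsilon)$-approximation algorithm (Proposition 3). Its main ingredient is a rounding inequality that trades an exponential gain in customer retention against a linear dilution of the MNL revenue. Third, we prove that the problem is NP-hard and that, under the SSEH, the whole curve $\gamma(q)$ is optimal (Propositions 5 and 6). We know of no earlier algorithm or hardness result for this problem.

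## 3. Sequential ranking-based choice model

Let $N=\{1,\dots,n\}$ be the set of products and write $[m]=\{1,\dots,m\}$. Product $i$ has revenue $r_i\ge0$ and MNL weight $\nu_i>0$, and at least one revenue is positive. For an assortment $S\subseteq N$, define $\bar S=N\setminus S$ and

$$A(S)=\sum_{i\in S}\nu_ir_i,\qquad B(S)=1+\sum_{i\in S}\nu_i,\qquad R(S)=\frac{A(S)}{B(S)},\qquad r_{\min}(S)=\min_{i\in S}r_i .$$

A *list* is a sequence $\tau=(\tau_1,\dots,\tau_{\bar u})$ of distinct products, where $1\le\bar u\le n$. A customer who finds product $i$ unavailable in position $k$ leaves with probability $q_{ik}=\eta_{ik}p_i^0\in[0,1)$, where $1=\eta_{i1}\le\dots\le\eta_{i\bar u}$. Every array with $0<q_{i1}\le\dots\le q_{i\bar u}<1$ has this form. All data are rational, and $q\in(0,1]$ denotes any upper bound on the $q_{ik}$.

By Equation (3) of Mehrani and Sefair (2020), the expected revenue from a customer with list $\tau$ is

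$$z(S,\tau)=\begin{cases} r_{\tau_j}\prod_{k<j}(1-q_{\tau_kk}) & \text{if $\tau_j$ is the first product of $\tau$ in $S$,}\\[2pt] R(S)\prod_{k\le\bar u}(1-q_{\tau_kk}) & \text{if no product of $\tau$ is in $S$.}\end{cases} \tag{2}$$

Let $w_{ik}=-\ln(1-q_{ik})\ge0$. Denote by $M(T,P)$ the maximum $w$-weight of a matching between products $T\subseteq N$ and positions $P\subseteq[\bar u]$. For $m\in\{0,\dots,\bar u\}$, define

$$\theta_m(S)=-M(\bar S,[m]),\qquad \pi_m(S)=e^{\theta_m(S)} .$$

If $m\le|\bar S|$, any matching can be extended to fill all $m$ positions. In this case, $\pi_m(S)$ is the smallest probability of surviving $m$ failed attempts. We can compute $\pi_m(S)$ exactly in polynomial time by running the successive shortest path algorithm with multiplication in place of addition.

The following lemma is essentially due to Shapley (1962). We include a short proof.

**Lemma 1.** *(a) The function $\theta_m(S)$ is nonincreasing in $m$, and it is nondecreasing and supermodular in $S$. (b) The difference $\theta_{\bar u}(S)-\theta_{\bar u-1}(S)$ is nondecreasing in $S$, and $\pi_{\bar u}(S)\ge(1-q)\pi_{\bar u-1}(S)$.*

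*Proof.* The monotonicity claims in (a) hold because $M$ is nondecreasing in both arguments. Let

$$D=\{(\alpha,\beta)\in\mathbb R_+^{\bar u}\times\mathbb R_+^n:\ \alpha_k+\beta_i\ge w_{ik}\ \ \forall i,k\}.$$

By linear programming duality, $M(T,P)$ is the minimum of $\sum_{k\in P}\alpha_k+\sum_{i\in T}\beta_i$ over $D$. Indeed, the variables outside $T$ and $P$ have no cost and can be made large.

Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be optimal for $(T,P)$ and $(T',P')$. Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. Both $(\alpha\vee\alpha',\beta\wedge\beta')$ and $(\alpha\wedge\alpha',\beta\vee\beta')$ belong to $D$. Using them for the two terms on the left below, and comparing costs coordinate by coordinate, we obtain

$$M(T\cup T',P\cap P')+M(T\cap T',P\cup P')\le M(T,P)+M(T',P'). \tag{3}$$

Taking $P=P'=[m]$ proves supermodularity. Taking $T'\subseteq T$, $P=[\bar u]$, and $P'=[\bar u-1]$ proves the first claim in (b). The second claim holds because position $\bar u$ contributes a factor of at least $1-q$ to $\pi_{\bar u}(S)$, while the other positions contribute at least $\pi_{\bar u-1}(S)$. $\square$

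## 4. Bi-level assortment optimization

In our notation, AP-SRMU maximizes $\pi_{\bar u}(S)R(S)$. We study the *assortment planning problem under worst-case revenue* (AP-WR), given by

$$z^W=\max_{S\subseteq N}W(S),\qquad\text{where}\quad W(S)=\min_\tau z(S,\tau). \tag{4}$$

The minimum is over all lists. Therefore, $W(S)$ is also the smallest expected revenue over all distributions of lists. Note that $z^W>0$, whereas $W(S)=0$ if $S$ is empty or contains a product with zero revenue.

The next proposition shows that only two kinds of lists matter.

**Proposition 1.** *For $S\neq\emptyset$, define*

$$V(S)=\min\{\pi_{\bar u}(S)R(S),\ \pi_{\bar u-1}(S)\,r_{\min}(S)\}. \tag{5}$$

*If $|\bar S|\ge\bar u$, then $W(S)=V(S)$. If $|\bar S|<\bar u$, then $W(S)=\pi_{|\bar S|}(S)\,r_{\min}(S)\ge V(S)$.*

*Proof.* Lists whose first offered product is in position $m+1$ exist exactly when $m\le\min\{|\bar S|,\bar u-1\}$. By (2), the smallest revenue among them is $\pi_m(S)r_{\min}(S)$, which is nonincreasing in $m$. Lists with no offered product exist exactly when $|\bar S|\ge\bar u$, and the smallest revenue among them is $\pi_{\bar u}(S)R(S)$. Taking the minimum over these classes proves both formulas. The final inequality follows from Lemma 1(a). $\square$

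In particular, $W(S)$ is computable in polynomial time. For $\ell\ge0$, we call $N_\ell=\{i\in N: r_i\ge\ell\}$ a *revenue-ordered* assortment. Example 1 shows that neither AP-SRMU nor these assortments solve Problem (4).

**Example 1.** Let $\bar u=2$ and $q\in(0,1)$. Consider the following seven products, with limits taken as $\delta\downarrow0$.

| Products | $r_i$ | $\nu_i$ | $(q_{i1},q_{i2})$ |
|---|---|---|---|
| 1 | $2/(1-q)$ | $1$ | $(\delta,\delta)$ |
| 2 | $1$ | $\delta$ | $(q,q)$ |
| 3, 4, 5 | $1+\delta$ | $1/\delta$ | $(\delta,\delta)$ |
| 6, 7 | $\delta$ | $\delta$ | $(\delta,q)$ |

Assortment $\{1,2\}$ has $\pi_1=1-\delta$, $\pi_2=(1-\delta)(1-q)$, and $R\to1/(1-q)$. Thus $W(\{1,2\})\to1$.

For small $\delta$, every $S$ satisfies $R(S)\le R(\{1\})=1/(1-q)$. An assortment without Product 6 has $\pi_2\le1-q$, so its AP-SRMU value is at most $1$. The AP-SRMU value of $\{1,2,6,7\}$ tends to $1/(1-q)>1$. Hence every optimal assortment for AP-SRMU contains Product 6, and its worst-case revenue is at most $\delta$.

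Among revenue-ordered assortments, $W(N)\le\delta$. Both $\{1\}$ and $\{1,3,4,5\}$ have $\pi_2=(1-q)^2$, and so $W\le1-q$. Finally, $\{1,\dots,5\}$ has $\pi_2\le1-q$ and $R\to1$. In the limit, none of them earns more than $1-q$.

## 5. Solution approach

Section 5.1 analyzes revenue-ordered assortments, and Section 5.2 presents our main algorithm. Section 5.3 gives an exact method for short lists.

### 5.1. Revenue-ordered assortments

For $S\subseteq N_\ell$, the value $R(N_\ell)$ is a weighted average of $R(S)$ and of revenues that are at least $\ell$. Therefore,

$$R(N_\ell)\ge\min\{R(S),\ell\}. \tag{6}$$

**Proposition 2.** *Let $S^*$ be optimal for AP-WR and let $\ell=r_{\min}(S^*)$. If $|\bar S^*|<\bar u$, then $N_\ell$ is optimal. In all cases, $W(N_\ell)\ge(1-q)z^W$, and revenue-ordered assortments guarantee no larger fraction.*

*Proof.* We have $S^*\subseteq N_\ell$. If $|\bar S^*|<\bar u$, then Proposition 1 and Lemma 1(a) give

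$$W(N_\ell)=\ell\,\pi_{|\bar N_\ell|}(N_\ell)\ge\ell\,\pi_{|\bar S^*|}(S^*)=z^W.$$

Otherwise $z^W=V(S^*)$, and (6) and Lemma 1 give

$$W(N_\ell)\ge V(N_\ell)\ge\pi_{\bar u}(S^*)\min\{R(S^*),\ell\}\ge(1-q)V(S^*).$$

Tightness follows from Example 1, letting its parameter approach $1$ for the case $q=1$. $\square$

### 5.2. Approximation algorithm for any list length

Fix a revenue floor $\ell>0$. For $x\in[0,1]^{N_\ell}$ and $\omega\in(0,1]$, define the level set $S(\omega)=\{i\in N_\ell:x_i\ge\omega\}$. We extend our set functions by averaging over these sets:

$$\Theta_m(x)=\int_0^1\theta_m(S(\omega))\,d\omega,\qquad A(x)=\sum_{i\in N_\ell}\nu_ir_ix_i,\qquad B(x)=1+\sum_{i\in N_\ell}\nu_ix_i .$$

With $R(x)=A(x)/B(x)$, our relaxed objective is

$$\Phi_\ell(x)=\min\left\{e^{\Theta_{\bar u}(x)}R(x),\ e^{\Theta_{\bar u-1}(x)}\,\ell\right\}.$$

We average the logarithms $\theta_m$, rather than the probabilities $\pi_m$, for the following reason. If many level sets retain too few customers, then the remaining ones must retain exponentially more. Lemma 2 shows that this gain largely compensates for their greater MNL weight.

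**Lemma 2.** *Suppose that $\Phi_\ell(x)>0$. Then $V(S)\ge\gamma(q)\Phi_\ell(x)$ holds for $S=N_\ell$ or for some nonempty level set $S=S(\omega)$.*

*Proof.* Write $z=\Phi_\ell(x)$, $\gamma=\gamma(q)$, and $\Theta_m=\Theta_m(x)$.

Suppose first that $R(x)\le\ell$. The argument for (6) gives $R(N_\ell)\ge R(x)$, and Lemma 1(a) gives $\theta_m(N_\ell)\ge\Theta_m$. Thus $V(N_\ell)\ge z$.

Now suppose that $R(x)>\ell$. The map $\omega\mapsto\theta_{\bar u-1}(S(\omega))$ is a nonincreasing, left-continuous step function with mean $\Theta_{\bar u-1}$. Since $\ln\gamma\le0$, there is a $t\in(0,1]$ such that

$$\{\omega:\ \theta_{\bar u-1}(S(\omega))\ge\Theta_{\bar u-1}+\ln\gamma\}=(0,t]. \tag{7}$$

For every nonempty $S(\omega)$ with $\omega\le t$, the second term in (5) is at least $\gamma e^{\Theta_{\bar u-1}}\ell\ge\gamma z$. It remains to find an $\omega\le t$ with $\pi_{\bar u}(S(\omega))R(S(\omega))\ge\gamma z$. Such a level set is necessarily nonempty.

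For a set function $f$, define $\langle f\rangle=\frac1t\int_0^tf(S(\omega))\,d\omega$. Level sets shrink as $\omega$ grows, so

$$\langle f\rangle\ge\int_0^1f(S(\omega))\,d\omega\quad\text{whenever $f$ is nondecreasing on subsets of $N_\ell$.} \tag{8}$$

We first bound retention. By (7),

$$\Theta_{\bar u-1}\le t\langle\theta_{\bar u-1}\rangle+(1-t)(\Theta_{\bar u-1}+\ln\gamma),$$

which rearranges to $\langle\theta_{\bar u-1}\rangle-\Theta_{\bar u-1}\ge(1-1/t)\ln\gamma$. By Lemma 1(b), we may apply (8) to $\theta_{\bar u}-\theta_{\bar u-1}$. This gives $\langle\theta_{\bar u}\rangle-\Theta_{\bar u}\ge\langle\theta_{\bar u-1}\rangle-\Theta_{\bar u-1}$. Jensen's inequality then yields

$$\langle\pi_{\bar u}\rangle\ge e^{\langle\theta_{\bar u}\rangle}\ge\gamma^{1-1/t}e^{\Theta_{\bar u}}. \tag{9}$$

Next, we bound the MNL revenue. The function $A-\ell B$ is nondecreasing on subsets of $N_\ell$, so (8) gives $\langle A-\ell B\rangle\ge A(x)-\ell B(x)>0$. Moreover, $\langle B\rangle\le B(x)/t$ because $B$ is positive. Therefore,

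$$\frac{\langle A\rangle}{\langle B\rangle}=\ell+\frac{\langle A-\ell B\rangle}{\langle B\rangle}\ge(1-t)\ell+tR(x). \tag{10}$$

Both $\pi_{\bar u}(S(\omega))$ and $A(S(\omega))$ are nonincreasing in $\omega$. Hence $\langle\pi_{\bar u}A\rangle\ge\langle\pi_{\bar u}\rangle\langle A\rangle$ by Chebyshev's integral inequality. We also have $e^{\Theta_{\bar u}}R(x)\ge z$, and Lemma 1(b) gives $e^{\Theta_{\bar u}}\ell\ge(1-q)e^{\Theta_{\bar u-1}}\ell\ge(1-q)z$. Combining these facts with (9) and (10), we obtain

$$\begin{aligned}\max_{\omega\le t}\ \pi_{\bar u}(S(\omega))R(S(\omega))\ \ge\ \frac{\langle\pi_{\bar u}A\rangle}{\langle B\rangle}&\ \ge\ \gamma^{1-1/t}e^{\Theta_{\bar u}}\big((1-t)\ell+tR(x)\big)\\&\ \ge\ \gamma^{1-1/t}(1-q+qt)\,z\ \ge\ \gamma z.\end{aligned}$$

The last inequality holds because $1-q+qt\ge\gamma^{1/t}$ by (1), which completes the proof. $\square$

To maximize $\Phi_\ell$ approximately, we guess values $a$ and $b$ for the numerator and denominator of $R$ and solve

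$$\max\Big\{\zeta:\ \zeta\le\Theta_{\bar u}(x)+\ln\tfrac ab,\ \ \zeta\le\Theta_{\bar u-1}(x)+\ln\ell,\ \ A(x)\ge a,\ \ B(x)\le b,\ \ x\in[0,1]^{N_\ell}\Big\}. \tag{11}$$

Given a rational $\varepsilon\in(0,1)$, the *rounded* version of (11) replaces each $w_{ik}$ with a nonnegative rational within $\varepsilon/(2\bar u)$ of it. It also replaces $\ln(a/b)$ and $\ln\ell$ with rationals within $\varepsilon/2$. Each upper bound on $\zeta$ then changes by at most $\varepsilon$.

Let $a_0$ be the smallest positive value of $\nu_ir_i$. Let $\mathcal A$ and $\mathcal B$ be the sets of integer powers of $1+\varepsilon$ in $[a_0/(1+\varepsilon),A(N)]$ and $[1,(1+\varepsilon)B(N)]$, respectively. In Algorithm 1, Line 1 collects the revenue-ordered assortments, Lines 2–4 solve and round the relaxations, and Line 5 selects the best candidate. The algorithm does not use the value of $q$.

> **Algorithm 1:** Level-set algorithm for AP-WR
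>
> 1. Initialize $\mathcal C=\{N_{r_i}: i\in N\}$.
> 2. For each positive $\ell\in\{r_1,\dots,r_n\}$, each $a\in\mathcal A$, and each $b\in\mathcal B$, perform Lines 3–4.
> 3. Solve the rounded version of Problem (11).
> 4. If it is feasible, add all level sets of an optimal $x$ to $\mathcal C$.
> 5. Return an assortment in $\mathcal C$ that maximizes $W$.

**Proposition 3.** *Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$, with $\bar u$ part of the input. It returns an assortment $S$ with $W(S)\ge(\gamma(q)-4\varepsilon)z^W$. In particular, $W(S)\ge(e^{-1/e}-4\varepsilon)z^W$ on every instance.*

*Proof.* The sets $\mathcal A$ and $\mathcal B$ have polynomial size, and each $x$ has at most $n+1$ level sets. Inequality (3) holds for any nonnegative weights, so the rounded $\theta_m$ are supermodular. By Lovász (1983), the extension of a supermodular function $\theta_m$ satisfies

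$$\Theta_m(x)=\min\Big\{\theta_m(\emptyset)+\sum_jx_{i_j}\big[\theta_m(\{i_1,\dots,i_j\})-\theta_m(\{i_1,\dots,i_{j-1}\})\big]\Big\}.$$

Here the minimum is over all orderings $i_1,i_2,\dots$ of $N_\ell$, and it is attained by sorting $x$ in nonincreasing order. The rounded problem is therefore a linear program with coefficients of polynomial size and a polynomial-time separation oracle. The ellipsoid method solves it in polynomial time (Grötschel et al. 1988).

Let $S^*$ be optimal and let $\ell=r_{\min}(S^*)>0$. If $|\bar S^*|<\bar u$, then $N_\ell\in\mathcal C$ is optimal by Proposition 2. Otherwise $z^W=V(S^*)$. Choose $a\in\mathcal A$ and $b\in\mathcal B$ with

$$a\le A(S^*)\le(1+\varepsilon)a\qquad\text{and}\qquad B(S^*)\le b\le(1+\varepsilon)B(S^*).$$

The indicator vector of $S^*$ is feasible for the rounded problem with $\zeta=\ln z^W-3\varepsilon$. Hence the solution found in Line 3 has $\ln\Phi_\ell(x)\ge\ln z^W-4\varepsilon$. By Lemma 2 and Proposition 1, some $S\in\mathcal C$ has

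$$W(S)\ge\gamma(q)e^{-4\varepsilon}z^W\ge(\gamma(q)-4\varepsilon)z^W.$$

Finally, $\gamma(q)\ge\min_{0<t\le1}t^t=e^{-1/e}$. $\square$

### 5.3. Exact algorithm for fixed list length

When lists are short, we can guess both worst-case lists of an optimal assortment. This approach also accommodates a cardinality constraint.

**Proposition 4.** *AP-WR, with or without a constraint $|S|\le\bar c$ where $\bar c\ge1$, can be solved in time $n^{2\bar u}$ times a polynomial in the input size.*

*Proof.* We evaluate all feasible $S$ with $|\bar S|<\bar u$ directly. For $C\subseteq N$, define

$$F_m(C)=\{i\in N:\ M(C\cup\{i\},[m])=M(C,[m])\}.$$

Since $M(\cdot,[m])$ is nondecreasing and submodular, $M(F_m(C),[m])=M(C,[m])$. For each $\ell\in\{r_1,\dots,r_n\}$ and all sets $C,C'$ with $|C|\le\bar u$ and $|C'|\le\bar u-1$, we solve

$$\max\{R(S):\ S\subseteq N_\ell,\ \ |S|\le\bar c,\ \ \bar S\subseteq F_{\bar u}(C)\cap F_{\bar u-1}(C')\}. \tag{12}$$

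Linear objectives over this feasible set are maximized by sorting. The parametric method of Megiddo (1979) therefore solves (12) in polynomial time. We return the candidate with the largest $W$.

Suppose that $S^*$ is optimal and $|\bar S^*|\ge\bar u$. Take $\ell=r_{\min}(S^*)$, and let $C$ and $C'$ be the sets of products in matchings that attain $\theta_{\bar u}(S^*)$ and $\theta_{\bar u-1}(S^*)$. Then $S^*$ is feasible for (12). Any optimal $S$ in (12) satisfies $R(S)\ge R(S^*)$, $r_{\min}(S)\ge\ell$, and $\pi_m(S)\ge\pi_m(S^*)$ for $m\in\{\bar u-1,\bar u\}$. Hence $W(S)\ge V(S)\ge V(S^*)=W(S^*)$. $\square$

## 6. Computational complexity

In this section, we build one family of unconstrained instances and use it to prove both hardness results.

### 6.1. Instance construction

Let $H$ be a bipartite graph with sides $X$ and $Y=[d]$, where $|X|=d$. An *empty pair* consists of sets $X'\subseteq X$ and $Y'\subseteq Y$ with no edge between them.

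Fix a rational $q\in(0,1)$. The construction has two rational parameters, $\sigma\in[0,1]$ and $\lambda\in(0,1)$, with $\lambda^{d+1}\ge1-q$. Let $L=2d(d+1)$, and let $K=O(\log(d+1))$ be the smallest integer with

$$(1-q)^{K/2}(3+L)\le1-q.$$

We set $\bar u=K+d+1$ and create the products in Table 2.

**Table 2.** Products in the reduction. The last three columns give the staying probability $1-q_{ik}$.

| Product type | Number | $r_i$ | $\nu_i$ | $k\le K$ | $k=K+y$, $y\in Y$ | $k=\bar u$ |
|---|---|---|---|---|---|---|
| Premium | $1$ | $2+\frac{q(3+\sigma L)}{1-q}$ | $1$ | $\lambda$ | $\lambda^y$ | $1-q$ |
| Anchor | $K$ | $1$ | $1/K$ | $1-q$ | $1-q$ | $1-q$ |
| Copy of $v\in X$ | $d+1$ per $v$ | $1$ | $2$ | $\lambda$ | $\lambda^{y+1}$ if $vy$ is an edge, else $\lambda^y$ | $1-q$ |
| Filler | $\bar u$ | $0$ | $1$ | $\lambda$ | $\lambda^y$ | $1-q$ |

All leaving probabilities lie in $(0,q]$ and are nondecreasing in $k$, as the SRMU requires. Offering copies improves retention but dilutes the sales of the premium product. The anchors make it unprofitable to offer that product alone.

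Let $\Pi=\lambda^{K+d(d+1)/2}$. Denote by $s(S)$ the fraction of all copies that are offered, so their total MNL weight is $s(S)L$. Denote by $\mu(S)$ the maximum size of a matching between the unavailable copies and $Y$, where a copy of $v$ may be matched to any neighbor of $v$.

**Lemma 3.** *The instance in Table 2 has the following properties.*

*(a) If $(X',Y')$ is an empty pair with $|X'|\ge(1-\sigma)d$, then $z^W\ge\Pi\lambda^{d-|Y'|}$.*

*(b) Every $S$ satisfies either $W(S)\le\Pi(1-q)$ or*

$$W(S)\le\Pi\min\Big\{\lambda^{\mu(S)},\ 1-q+q\,\frac{3+\sigma L}{2+s(S)L}\Big\}. \tag{13}$$

*(c) If $s(S)\le1-j/d$ for an integer $j\ge1$, then $H$ has an empty pair with $|X'|\ge j$ and $|Y'|=d-\mu(S)$.*

*Proof.* If $S$ is empty or contains a filler, then $W(S)=0$. For any other $S$, we have $|\bar S|\ge\bar u$ and so $W(S)=V(S)$. Placing the copies of a maximum matching in their positions and fillers elsewhere shows that

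$$\pi_{\bar u-1}(S)\le\Pi\lambda^{\mu(S)},\qquad\pi_{\bar u}(S)\le(1-q)\Pi\lambda^{\mu(S)}. \tag{14}$$

If all anchors are offered, both bounds hold with equality. Indeed, any arrangement of unavailable products in the first $\bar u-1$ positions then has survival probability $\Pi\lambda^h$, where $h\le\mu(S)$ counts the copies placed along edges. The last position always contributes $1-q$.

If $S$ contains the premium product, then $A(S)-B(S)=q(3+\sigma L)/(1-q)$. It follows that

$$(1-q)R(S)=1-q+q\,\frac{3+\sigma L}{B(S)},\qquad 2+s(S)L\le B(S)\le3+s(S)L. \tag{15}$$

If $S$ does not contain the premium product, then $R(S)<1$.

To prove (a), offer the premium product, all anchors, and all copies of the vertices in $X\setminus X'$. Then $s(S)\le\sigma$, so $(1-q)R(S)\ge1=r_{\min}(S)$ by (15). No unavailable copy is adjacent to $Y'$, so $\mu(S)\le d-|Y'|$. Thus $W(S)=\Pi\lambda^{\mu(S)}\ge\Pi\lambda^{d-|Y'|}$.

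To prove (b), suppose first that $S$ contains an anchor or a copy. Then $r_{\min}(S)=1$, and (13) follows from (5), (14), and the bounds on $R(S)$. In the remaining case, $S$ consists of the premium product alone. Place the anchors in the first $K$ positions and fillers in the others. Since $\lambda^2\ge1-q$, we obtain

$$W(S)\le\Pi\Big(\frac{1-q}{\lambda}\Big)^K(1-q)R(S)\le\Pi(1-q)^{K/2}(3+L)\le\Pi(1-q).$$

To prove (c), note that at least $j(d+1)$ copies are unavailable. A maximum matching uses at most $d$ of them, so more than $(j-1)(d+1)$ remain unmatched. These are copies of at least $j$ distinct vertices. By maximality, none of these vertices is adjacent to any of the $d-\mu(S)$ unmatched vertices of $Y$. $\square$

### 6.2. Hardness of exact and approximate solution

Our first result needs no unproved hypothesis.

**Proposition 5.** *For every fixed $q\in(0,1]$, AP-WR is NP-hard on instances whose leaving probabilities are at most $q$.*

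*Proof.* By decreasing $q$, we may assume that it is rational and less than $1$. Given $H$ and $j\in[d]$, it is NP-complete to decide whether $H$ has an empty pair with $|X'|,|Y'|\ge j$. This is the balanced complete bipartite subgraph problem in the bipartite complement of $H$ (Garey and Johnson 1979).

Set $\sigma=1-j/d$ and $\lambda=1-q/((d+2)(4+L))$. By Bernoulli's inequality,

$$\lambda^{d+1}>1-\frac q{4+L}>1-q. \tag{16}$$

If the empty pair exists, then $z^W\ge\Pi\lambda^{d-j}$ by Lemma 3(a).

Conversely, suppose that $W(S)\ge\Pi\lambda^{d-j}$. Then (13) holds, by (16) and Lemma 3(b). If $s(S)>\sigma$, then $s(S)L\ge\sigma L+2$, because $s(S)L$ and $\sigma L$ are even integers. Inequality (13) would then give $W(S)\le\Pi(1-q/(4+L))$, contradicting (16). Hence $s(S)\le1-j/d$. Inequality (13) also gives $\mu(S)\le d-j$, so Lemma 3(c) provides the empty pair. $\square$

The SSEH states that for every $\xi>0$ there is a $\delta>0$ for which the following task is NP-hard. Given a regular weighted graph, decide whether some set containing a $\delta$ fraction of the vertices has edge expansion at most $\xi$, or every such set has edge expansion at least $1-\xi$. We use it only through the following result, stated for the bipartite complement.

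**Lemma 4** (Manurangsi 2018; Lemma 9 in the arXiv version). *Assume the SSEH. For every $\delta_0>0$, it is NP-hard to distinguish between two cases for a bipartite graph with sides of size $d_0$: (Yes) some empty pair has both sizes at least $(1/2-\delta_0)d_0$; (No) no empty pair has both sizes at least $\delta_0d_0$.*

This balanced gap corresponds to $t=1/2$ in (1). We reach the other values of $t$ through a tensor power.

**Lemma 5.** *Assume the SSEH. Let $t=j/2^m\in(0,1)$ for integers $j$ and $m$, and let $\delta>0$. It is NP-hard to distinguish between two cases for $H$: (Yes) some empty pair has $|X'|\ge(1-t-\delta)d$ and $|Y'|\ge(t-\delta)d$; (No) no empty pair has both sizes at least $\delta d$.*

*Proof.* Let $H_0$, with sides $X_0$ and $Y_0$, be an instance from Lemma 4 with $\delta_0=\delta/m$. Define $X=X_0^m$ and $Y=Y_0^m$. Join $v\in X$ to $y\in Y$ if $v_hy_h$ is an edge of $H_0$ for every $h\in[m]$.

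In the Yes case, let $(X_0',Y_0')$ be the large empty pair of $H_0$. Let $\varphi(v)\in\{0,\dots,2^m-1\}$ be the integer whose $h$th binary digit indicates whether $v_h\in X_0'$. Define $\psi(y)$ in the same way from $Y_0'$. If $v$ and $y$ are adjacent, these integers have no digit $1$ in common, so $\varphi(v)+\psi(y)\le2^m-1$. Hence

$$X'=\{v:\varphi(v)\ge j\},\qquad Y'=\{y:\psi(y)\ge2^m-j\}$$

form an empty pair. For a uniformly random vertex, the digits are independent, and each equals $1$ with probability at least $1/2-\delta_0$. They can therefore be coupled to dominate $m$ independent fair bits, except with probability at most $m\delta_0=\delta$. For fair bits, the two events above have probabilities $1-t$ and $t$, which gives the required sizes.

In the No case, we show by induction on $m$ that any $X'\subseteq X_0^m$ and $Y'\subseteq Y_0^m$ of density at least $m\delta_0$ are joined by an edge. The case $m=1$ is the hypothesis. For $m>1$, call a value of the first coordinate *heavy* for $X'$ if its fiber in $X'$ has density at least $(m-1)\delta_0$. At least a $\delta_0$ fraction of the values are heavy, since otherwise $X'$ would have density below $m\delta_0$. The same holds for $Y'$. Thus some heavy value for $X'$ is adjacent in $H_0$ to some heavy value for $Y'$. Applying the induction hypothesis to their fibers completes the proof. $\square$

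We can now show that the guarantee in Proposition 3 is best possible.

**Proposition 6.** *Assume the SSEH. For every fixed $q\in(0,1]$ and $\varepsilon>0$, it is NP-hard to find an assortment with $W(S)\ge(\gamma(q)+\varepsilon)z^W$ on instances whose leaving probabilities are at most $q$.*

*Proof.* Let $\gamma^+=\gamma(q)+\varepsilon$. By continuity, we may decrease $q$ slightly to a rational in $(0,1)$ and choose a dyadic $t\in(0,1)$ so that $\kappa=1-q+qt$ satisfies $\kappa^t<\gamma^+$.

Let $\delta<\min\{t,1-t\}/2$ be a positive rational, and take $H$ from Lemma 5. Instances of bounded size can be decided by enumeration. We may therefore assume that $d$ is large, and in particular that $1/d\le\delta$.

Set $\sigma=t+\delta$, and let $\lambda$ be the smallest positive multiple of $1/d^2$ with $\lambda^d\ge\kappa$. The $d$th power is $d$-Lipschitz on $[0,1]$, so $\kappa\le\lambda^d\le\kappa+\delta$. Since $1-q<\kappa<1$, for large $d$ we have $\lambda<1$ and $\lambda^{d+1}\ge\kappa^{1+1/d}\ge1-q$. The instance in Table 2 is thus well defined and has polynomial size.

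In the Yes case, Lemma 3(a) gives

$$z^W/\Pi\ \ge\ \lambda^{(1-t+\delta)d}\ \ge\ \kappa^{1-t+\delta}. \tag{17}$$

In the No case, consider any $S$ and let $j=\lceil\delta d\rceil\le2\delta d$. If $s(S)\le1-j/d$, then Lemma 3(c) forces $d-\mu(S)<\delta d$, and so $\lambda^{\mu(S)}\le(\kappa+\delta)^{1-\delta}$. Otherwise $s(S)>1-2\delta$. Since $3/L\le\delta$, the fraction in (13) is then at most $(t+2\delta)/(1-2\delta)$. By Lemma 3(b),

$$z^W/\Pi\ \le\ \max\Big\{1-q,\ \ (\kappa+\delta)^{1-\delta},\ \ 1-q+q\,\frac{t+2\delta}{1-2\delta}\Big\}. \tag{18}$$

As $\delta\downarrow0$, the right-hand sides of (18) and (17) tend to $\kappa$ and $\kappa^{1-t}$, respectively. Their ratio tends to $\kappa^t<\gamma^+$, so we can fix $\delta$ for which the ratio is below $\gamma^+$. Evaluating $W$ at a $\gamma^+$-approximate assortment then distinguishes the two cases of Lemma 5. $\square$

## 7. Conclusions

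We study the revenue that a retailer can guarantee under the SRMU when nothing is known about the customers' top-priority lists. The worst list either contains only unavailable products or leads the customer to the cheapest offered product. Guarding against both is NP-hard even with unlimited shelf space. The fraction $\gamma(q)\ge e^{-1/e}$ of the optimum can be approached in polynomial time, and under the SSEH it is NP-hard to exceed it by any constant.

For a retailer, Example 1 shows that a cheap product carried to prevent departures can become the main source of revenue risk. Proposition 2 shows that a simple revenue floor controls this risk well when customers rarely leave. When they leave often, the choice among the products above the floor also matters.

Our results concern the worst case. The hard instances have long lists and very small survival probabilities, and we have not tested Algorithm 1 computationally. We do not determine the threshold for several customer categories or for randomized assortments.
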